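\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem*{claim}{Claim}
\newcommand{\St}{\mathfrak{S}}
\newcommand{\Co}{\mathfrak{C}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\A}{\mathrm{A}}
\allowdisplaybreaks

\begin{document}
\title{Threshold Responses Against Dynamic Attackers:\\ Short Proofs and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the main theorem of Hammar and Stadler on the intrusion response stopping game. It asserts that (A) a Nash equilibrium exists and that (B) the defender and (C) the attacker have threshold best responses. We show that the theorem has no proof at full strength, because (B) and (C) are false as stated. They fail in every game with a positive discount factor and distinct observation distributions of full support. We give a short proof of (A) with no added assumption, and short proofs of corrected versions of (B) and (C). The main correction is that the belief dynamics must be homogeneous. The defender's thresholds then follow from one identity, and the attacker's thresholds for aborting follow from one invariant of value iteration. The threshold for starting an intrusion holds when the defender has one stop and fails when it has more. The claimed ordering of the defender's thresholds fails even under homogeneity.
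\end{abstract}

\section{Introduction}
A threshold strategy tells the defender of an IT infrastructure to act once an intrusion has become sufficiently likely. Such a strategy has few parameters and is easy to learn. It is therefore useful to know when nothing is lost by using one.

Hammar and Stadler \cite{hs} study this question in a zero-sum stopping game. Their Theorem~1 states that the game has an equilibrium and that both players have threshold best responses. Their proof cites general existence theorems for the first statement, cites a multiple stopping theorem \cite{hs_static} for the defender, and uses six lemmas for the attacker.

Our aim was a simpler proof of the whole theorem. \emph{We do not prove it at full strength, since two of its three parts are false.} We prove the first part in full and the other two in corrected form.

This paper has three contributions. First, we give a direct proof that equilibria exist, which also covers the stationary strategies of \cite{hs}. Second, we prove threshold properties for both players without auxiliary lemmas, stochastic orders, or imported threshold theorems (Theorem~\ref{thm:main}). The only external tools are the minimax theorem and basic discounted dynamic programming. Third, we give counterexamples that refute the original statement and account for our main restrictions (Theorem~\ref{thm:counter}).

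\section{Formalizing the Intrusion Response Game}
In the use case of \cite{hs}, an attacker chooses when to start and when to abort an intrusion. A defender sees noisy alerts and chooses when to take each of $L\geq1$ defensive actions. We recall the resulting game $\Gamma$ in shorter notation.

\textbf{States and actions.} The state $s$ is $0$ (no intrusion), $1$ (intrusion), or $\emptyset$ (the game is over). At each time $t=1,2,\ldots$, the players simultaneously stop ($\St$) or continue ($\Co$). We write $l$ for the number of stops that the defender has left before acting. Initially, $s=0$ and $l=L$.

\textbf{Transitions.} The defender's last stop ends the game. Otherwise, the attacker's action determines the transition. In state $0$, it either \emph{starts} ($\St$), which leads to state $1$, or \emph{waits} ($\Co$) in state $0$. In state $1$, it either \emph{aborts} ($\St$), which ends the game, or continues. If it continues, the game ends with probability $\phi_l$ and otherwise stays in state $1$. Here $1\geq\phi_1\geq\dots\geq\phi_L\geq0$.

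\textbf{Rewards.} Let $r,c,d>0$; in \cite{hs} these are $\mathrm{R_{st}}$, $-\mathrm{R_{cost}}$, and $-\mathrm{R_{int}}$. In state $0$, the defender receives $-c/l$ for stopping. In state $1$, unless the attacker aborts, the defender receives $r/l$ for stopping and $-d$ for continuing. All other rewards are zero.

\textbf{Observations.} In state $s\in\{0,1\}$, an observation $o$ from a finite set $\mathcal{O}$ occurs with probability $f_s(o)$. The attacker sees the whole past. The defender sees only its own actions and the observations. It keeps a belief $b\in[0,1]$ that $s=1$, given that the game is not over. Initially, $b=0$.

\textbf{Strategies.} A defender strategy $\pi_\D\in\Pi_\D$ specifies stop probabilities $p_l(b)$. An attacker strategy $\pi_\A\in\Pi_\A$ specifies start probabilities $x_l(b)$ and abort probabilities $y_l(b)$. A strategy is pure if these probabilities lie in $\{0,1\}$.

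\textbf{Belief update.} For $m=(m_0,m_1)\in\mathbb{R}_{\geq0}^2$, let
\begin{equation}
M_o(m)=\begin{pmatrix} f_0(o)(1-x)m_0\\ f_1(o)\big(xm_0+(1-y)(1-\phi_l)m_1\big)\end{pmatrix}.\label{eq:M}
\end{equation}
The next belief is the second entry of $M_o(1-b,b)$ divided by the sum of both entries, where $x=x_l(b)$ and $y=y_l(b)$. We set $0/0=1$.

Since this rule involves an attacker strategy, it has two readings when the attacker deviates. The \emph{tracking update} uses the strategy actually played, so that $b$ is the true posterior. This is the literal reading of \cite[(15)--(16)]{hs}. A \emph{fixed update} uses one reference strategy regardless of what is played. This reading makes the attacker's problem a Markov decision process, as in \cite[(22)]{hs}. For the defender's best response to $\pi_\A$, the update uses $\pi_\A$ and there is no ambiguity.

\textbf{Objective.} The defender maximizes, and the attacker minimizes, the expected discounted reward $J$ from the initial state. The discount factor is $\gamma\in[0,1)$. Best responses and Nash equilibria are defined with respect to $J$.

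\section{Game-Theoretic Analysis}
The statement under study is the following. As in \cite{hs}, the best responses in (B) and (C) are pure.

\begin{claim}[{\cite[Thm.~1]{hs}}]\leavevmode
\begin{enumerate}[(A)]
\item A mixed Nash equilibrium exists, and a pure one exists when $s=0\iff b=0$.
\item If the matrix with rows $f_0,f_1$ has non-negative $2\times2$ minors (is \textsc{tp-2}), then every $\pi_\A\in\Pi_\A$ has a best response of the form
\begin{equation}
\text{stop}\iff b\geq\alpha_l,\label{eq:def}
\end{equation}
where $1\geq\alpha_1\geq\dots\geq\alpha_L\geq0$.
\item If each $p_l$ is non-decreasing with $p_l(1)=1$, then $\pi_\D$ has a best response of the form
\begin{align}
\text{wait in state }0&\iff p_l(b)\geq\beta_{0,l},\label{eq:att0}\\
\text{abort in state }1&\iff p_l(b)\geq\beta_{1,l},\label{eq:att1}
\end{align}
where $\beta_{0,l},\beta_{1,l}\in[0,1]$.
\end{enumerate}
\end{claim}

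\subsection{Analyzing Best Responses with Unnormalized Beliefs}
We extend each function $V$ of the belief to $\mathbb{R}^2_{\geq0}$ by setting $V(\lambda(1-b),\lambda b)=\lambda V(b)$ for $\lambda\geq0$. Let $\mathcal{V}$ be the Banach space of extensions of continuous functions, with norm $\max_b|V(b)|$. For given $x$ and $y$, define
\begin{align*}
P_lV(m)&=\gamma\sum_{o\in\mathcal{O}}V(M_o(m)),\\
g_l(m)&=\big(r(1-y)m_1-cm_0\big)/l,\\
h_l(m)&=-d(1-y)m_1.
\end{align*}
Thus $P_lV$ is the discounted expectation of $V$ at the next belief, where termination counts as zero. The operator $P_l$ is linear and has norm at most $\gamma$. Given continuation values $V_1,\dots,V_L$ and $V_0=0$, the defender's two actions are worth
\begin{equation}
Q^\St_l=g_l+P_lV_{l-1},\qquad Q^\Co_l=h_l+P_lV_l.\label{eq:Q}
\end{equation}
Against a given $\pi_\A$, the Bellman equation is $V_l=\max(Q_l^\St,Q_l^\Co)$. We call $\Delta_l=Q_l^\St-Q_l^\Co$ the \emph{advantage} of stopping.

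We say that $\pi_\A$ is \emph{homogeneous} if
\begin{enumerate}[(H1)]
\item $x_l$ and $y_l$ do not depend on $b$; and
\item $x=x_l$ and $\kappa=(1-y_l)(1-\phi_l)$ do not depend on $l$.
\end{enumerate}
Until the defender's last stop, the hidden state is then a Markov chain with a single transition matrix. Condition (H2) is void when $L=1$.

\begin{theorem}\label{thm:main}
For every $L\geq1$ and all $f_0,f_1$:
\begin{enumerate}[(A)]
\item $\Gamma$ has a Nash equilibrium in $\Pi_\D\times\Pi_\A$ under the tracking update. It also has a mixed Nash equilibrium when the players may use arbitrary functions of their histories. When $s=0\iff b=0$, it has a pure one.
\item Every homogeneous $\pi_\A$ has a best response of the form \eqref{eq:def}, with $\alpha_1,\dots,\alpha_L\in[0,1]$.
\item Let the update be fixed, with a homogeneous reference strategy. Let each $p_l$ be non-decreasing and right-continuous, with $p_l(1)=1$. Then there are $b_{1,l}\in[0,1]$ and a pure best response that aborts iff $b\geq b_{1,l}$. If $L=1$, this response can also be chosen to wait iff $b\geq b_{0,1}$, where $b_{0,1}\in\{0,1\}$.
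\end{enumerate}
\end{theorem}
\begin{proof}
The three parts are proved in Appendix~\ref{app:proofs}.
\end{proof}

If $p_l$ is strictly increasing, as the smooth strategies learned in \cite{hs} are, then the rules in Theorem~\ref{thm:main}.C take the forms \eqref{eq:att0} and \eqref{eq:att1} with $\beta_{s,l}=p_l(b_{s,l})$. The \textsc{tp-2} assumption plays no role here. Any pair $f_0,f_1$ satisfies it once $\mathcal{O}$ is sorted by likelihood ratio, and sorting does not change the game.

\subsection{Limits of the Threshold Properties}
\begin{theorem}\label{thm:counter}
In (A) and (B), let $\gamma>0$, let $f_0\neq f_1$ be strictly positive, and let all other parameters be arbitrary.
\begin{enumerate}[(A)]
\item Some $\pi_\A\in\Pi_\A$ has no best response of the form \eqref{eq:def}.
\item Under the tracking update, some $\pi_\D$ of the form \eqref{eq:def}, with ordered thresholds in $[0,1]$, has no pure best response that satisfies \eqref{eq:att0}. If $L\geq2$, the same holds under every fixed update whose reference strategy has a constant start probability in $(0,1)$.
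\item In some \textsc{tp-2} game, a homogeneous $\pi_\A$ has no best response of the form \eqref{eq:def} with $\alpha_1\geq\dots\geq\alpha_L$.
\item In some \textsc{tp-2} game, a strategy $\pi_\A$ that satisfies (H1) has no best response of the form \eqref{eq:def}.
\end{enumerate}
\end{theorem}
\begin{proof}
The examples are constructed in Appendix~\ref{app:counter}.
\end{proof}

\subsection{Discussion of the Results}
(\textit{i}) Theorems~\ref{thm:counter}.A and \ref{thm:counter}.B refute parts (B) and (C) of the Claim. The failures occur at beliefs that are reached with positive probability, so they cannot be removed by changing a strategy off the path of play. They occur in particular for the values of $L$, $\gamma$, $\phi_l$, and the rewards used in the experiments of \cite{hs}.

(\textit{ii}) The examples locate gaps in the original proof. For the defender, it applies the theorem of \cite{hs_static} for a static attacker, although a general $\pi_\A$ makes the transitions and rewards depend on $(l,b)$. For the attacker, \cite[Lemma~2]{hs} asserts that the value in state $1$ is non-decreasing in $l$. The fixed-update example for Theorem~\ref{thm:counter}.B violates this.

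(\textit{iii}) Neither (H1) nor (H2) can be deleted from Theorem~\ref{thm:main}.B, by Theorem~\ref{thm:counter}.A with $L=1$ and by Theorem~\ref{thm:counter}.D. The ordering of the thresholds cannot be added, by Theorem~\ref{thm:counter}.C. The waiting rule in Theorem~\ref{thm:main}.C extends to no $L\geq2$, by the example for Theorem~\ref{thm:counter}.B. We do not claim that the other assumptions of Theorem~\ref{thm:main}.C are necessary.

(\textit{iv}) For $L\geq2$, homogeneity is a real restriction. It requires the attacker's abort probabilities to offset any variation in $\phi_l$.

\section{Related Work}
\subsection{Stopping Games for Intrusion Response}
The game and the pure equilibrium in Theorem~\ref{thm:main}.A are due to Hammar and Stadler \cite{hs}; see also the earlier version \cite{hs_icml}. Hammar's thesis \cite[Thm.~2.1]{thesis} returns to the result, with the same reduction for the defender and a reworked argument for the attacker. A related threshold statement for a different game appears in \cite[Thm.~1]{col}. Our counterexamples address the statement as printed in \cite{hs}, and we know of no earlier ones.

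\subsection{Equilibria of Stochastic Games}
Our existence proof uses known methods. Its stationary part is Shapley's contraction argument \cite{shapley} on the belief space, combined with the convexity of the value function in one-sided games; see Hor\'ak et al.\ \cite{horak}. The history-dependent part is the classical compactness argument for continuous games \cite{glicksberg}.

\subsection{Multiple Stopping under Partial Observability}
The closest predecessors of Theorem~\ref{thm:main}.B are due to Nakai \cite{nakai}, Krishnamurthy, Aprem, and Bhatt \cite{kab}, and Hammar and Stadler \cite{hs_static}. We take from this literature the idea of studying $V_l-V_{l-1}$. The monotonicity of our term $e_l$ in \eqref{eq:key} is the analogue of assumption (A3) in \cite{kab}, which treats any number of states by means of stochastic orders. Unnormalized beliefs and posterior odds are also standard; see \cite{krishnamurthy}.

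Our proof differs in that it eliminates the value functions altogether. This leaves a monotone equation for the advantage alone, to which ordinary monotonicity in one coordinate applies.

\section{Conclusion and Future Work}
The equilibrium statement of \cite{hs} holds and has a short proof. The two threshold statements are false in general, and they have corrected versions with short proofs. Consequently, a search over threshold strategies, such as the \textsc{t-fp} algorithm of \cite{hs}, cannot rely on the Claim to find best responses. This does not contradict the measurements reported there. Two questions that we leave open are how much reward threshold strategies can lose against a general opponent, and whether a stationary equilibrium exists when the update is fixed at the attacker's equilibrium strategy.

\appendices
\section{Proofs}\label{app:proofs}
We use two standard results.

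\textbf{Minimax theorem} \cite{sion}. A continuous function on a product of two non-empty compact convex subsets of topological vector spaces has a saddle point if it is concave in the first variable and convex in the second.

\textbf{Dynamic programming} \cite[Ch.~6]{puterman}. Consider a discounted decision process with bounded rewards, finitely many actions, and finitely many successors of each state. Its value function is the unique bounded solution of the Bellman equation and the uniform limit of value iteration. A strategy is optimal if it uses only maximizing actions at the states that it reaches with positive probability. For $\gamma>0$, this condition is also necessary. (Only countably many states are reachable from a given one, so no measurability issue arises.)

\subsection{Proof of Theorem~\ref{thm:main}.A}
\begin{proof}
\emph{Stationary strategies.} Consider the equations
\begin{equation}
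V_l(m)=\min_{x,y\in[0,1]}\max\big(Q_l^\St(m),Q_l^\Co(m)\big).\label{eq:shapley}
\end{equation}
The right-hand side is a $\gamma$-contraction of $\mathcal{V}^L$. It also preserves convexity. Indeed, put $u=xm_0$ and $n=(1-y)m_1$. Then $M_o$, $g_l$, and $h_l$ are linear in $(m,u,n)$. If $V_1,\dots,V_L$ are convex, the maximum in \eqref{eq:shapley} is therefore jointly convex on the convex set $\{0\leq u\leq m_0,\ 0\leq n\leq m_1\}$, and its minimum over $(u,n)$ is convex in $m$. Hence \eqref{eq:shapley} has a convex solution.

For each $(l,b)$, the function $pQ_l^\St+(1-p)Q_l^\Co$ is affine in $p\in[0,1]$ and convex in $(x,y)$. It thus has a saddle point, whose value is $V_l(b)$. These saddle points define $\pi_\D^*$ and $\pi_\A^*$. Under $\pi_\D^*$ and any $\pi_\A$, the belief is the true posterior, so
\[
V_{l_t}(b_t)\leq\mathbb{E}_t\big[R_t+\gamma V_{l_{t+1}}(b_{t+1})\big].
\]
Here $R_t$ is the reward, $\mathbb{E}_t$ conditions on the defender's history, and $V$ is zero after termination. Multiplying by $\gamma^{t-1}$, taking expectations, and summing gives $J(\pi_\D^*,\pi_\A)\geq V_L(0)$. The other saddle inequality gives $J(\pi_\D,\pi_\A^*)\leq V_L(0)$ in the same way.

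\emph{History-dependent strategies.} Each player's pure strategies form a countable product of copies of $\{\St,\Co\}$, which is compact and metrizable. The mixed strategies thus form a weakly compact convex set. On pairs of mixed strategies, $J$ is bilinear. It is also continuous, being the uniform limit of finite-horizon payoffs, each of which involves finitely many coordinates. The minimax theorem gives an equilibrium.

\emph{Pure strategies.} Suppose that $s=0\iff b=0$. Let the defender stop iff $b>0$, and let the attacker always wait and always abort. The first strategy makes every reward non-negative, whatever the opponent does. The second makes every reward non-positive. Hence they form an equilibrium.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.B}
\begin{proof}
By homogeneity, $P_l=P$ does not depend on $l$, and the value functions lie in $\mathcal{V}$. Set $h_0=\Delta_0=0$. The Bellman equation gives
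\begin{align*}
V_l&=g_l+PV_{l-1}-\min(\Delta_l,0),\\
V_{l-1}&=h_{l-1}+PV_{l-1}+\max(\Delta_{l-1},0).
\end{align*}
Subtract these, and substitute in $\Delta_l=g_l-h_l+P(V_{l-1}-V_l)$. The value functions cancel, which leaves
\begin{equation}
\Delta_l=e_l+P\big[\min(\Delta_l,0)+\max(\Delta_{l-1},0)\big],\label{eq:key}
\end{equation}
where $e_l=g_l-h_l-P(g_l-h_{l-1})$.

Let $\mathcal{I}\subset\mathcal{V}$ be the closed convex cone of functions that are non-decreasing in $m_1$. By \eqref{eq:M}, $P$ maps $\mathcal{I}$ into itself. The linear function $e_l$ lies in $\mathcal{I}$: the coefficient of $m_1$ in $g_l-h_l$ is $(1-y_l)(r/l+d)$, its coefficient in $P(g_l-h_{l-1})$ is at most $\gamma\kappa(r/l+d)$, and $\kappa\leq1-y_l$. So if $\Delta_{l-1}\in\mathcal{I}$, then \eqref{eq:key} makes $\Delta_l$ the fixed point of a contraction that preserves $\mathcal{I}$. By induction, every $\Delta_l$ lies in $\mathcal{I}$.

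For $b<1$, the sign of $\Delta_l(b)$ is that of $\Delta_l(1,b/(1-b))$, which is non-decreasing in $b$. At $b=1$, we have $\Delta_l(0,1)\geq\Delta_l(0,0)=0$. By continuity, the set of beliefs where stopping is optimal is an interval $[\alpha_l,1]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.C}
\begin{proof}
By homogeneity, the next belief is a function $F(b,o)$ that does not depend on $l$. If $f_0(o)(1-x)=0$, then $F(\cdot,o)\equiv1$. Otherwise, \eqref{eq:M} shows that $F(\cdot,o)$ is continuous and non-decreasing on $[0,1)$, and that $F(1,o)=1$. Hence the positive operators
\[
K_sw(b)=\gamma\sum_{o\in\mathcal{O}}f_s(o)\,w(F(b,o)),\qquad s\in\{0,1\},
\]
preserve monotonicity and right-continuity, and $K_sw(1)=\gamma w(1)$. All payoffs below are the attacker's.

\emph{Aborting.} With $W_0=0$, the values in state $1$ satisfy
\begin{equation}
W_l=\max\big(0,\ p_lX_l+(1-p_l)Y_l\big),\label{eq:W}
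\end{equation}
where
\begin{align*}
X_l&=-r/l+(1-\phi_l)K_1W_{l-1},\\
Y_l&=d+(1-\phi_l)K_1W_l.
\end{align*}
We show that value iteration, started from zero, preserves the following property: each $W_l$ is non-negative, non-increasing, and right-continuous, and
\begin{equation}
W_{l-1}\leq W_l+d+r/l.\label{eq:inv}
\end{equation}
By \eqref{eq:inv}, $X_l\leq Y_l$. Both functions are non-increasing, and the weight $p_l$ on the smaller one is non-decreasing. So the next iterate $W_l'$ is non-increasing. It is clearly non-negative and right-continuous. For $l\geq2$, since $\phi_{l-1}\geq\phi_l$,
\[
W'_{l-1}\leq Y_{l-1}\leq X_l+d+r/l\leq W'_l+d+r/l,
\]
and for $l=1$, \eqref{eq:inv} is trivial. The property passes to the uniform limit.

As $p_l(1)=1$, \eqref{eq:W} gives $W_l(1)=0$ by induction on $l$. The set $\{W_l=0\}$, where aborting is optimal, is therefore an interval $[b_{1,l},1]$. Together with any maximizing actions in state $0$, this gives a pure best response.

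\emph{Starting, for $L=1$.} Drop the index $l$. In state $0$, the optimal value $U$ and the value $N\leq U$ of waiting forever satisfy
\begin{align*}
U&=pc+(1-p)\max(K_0U,K_1W),\\
N&=pc+(1-p)K_0N=c-(1-p)(c-K_0N).
\end{align*}
Iterating the last expression from zero shows that $N$ is non-decreasing with values in $[0,c]$. Hence
\[
A=(1-p)\max(K_1W-K_0N,0)
\]
is non-increasing. Let $\delta=\sup_b\,(U-N)(b)\geq0$. Subtracting the two equations gives $\delta\leq\max(\gamma\delta,A(0))$, and so $\delta\leq A(0)$. Thus $U(0)\leq N(0)+A(0)$. This bound is the larger of the payoffs from waiting forever and from starting at $t=1$. Since the initial belief is $0$, these two options are the rules with $b_{0,1}=0$ and $b_{0,1}=1$, respectively.
\end{proof}

\section{Counterexamples}\label{app:counter}
In the first two examples, the update at $t=1$ uses a start probability $x\in(0,1)$. The possible beliefs at $t=2$ are then
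\[
b^o=\frac{xf_1(o)}{(1-x)f_0(o)+xf_1(o)}\in(0,1),\qquad o\in\mathcal{O}.
\]

\subsection{Proof of Theorem~\ref{thm:counter}.A}
\begin{proof}
The idea is that stopping is useless at a belief where the attacker aborts anyway. Let $b^-=\min_ob^o$ and $b^+=\max_ob^o$. Since $f_0\neq f_1$, we have $b^-<b^+$. Choose $x$ so close to $1$ that
\begin{equation}
Ld\,b^->(r+c)(1-b^-).\label{eq:x}
\end{equation}
When $l=L$ and $b<b^+$, let the attacker start with probability $x$ and never abort. In all other cases, let it wait in state $0$ and abort in state $1$. No positive reward is available when $l<L$, so $V_l=0$ for those $l$.

Now let $l=L$. At $b\in\{0,b^+\}$, stopping is worth $-(1-b)c/L$. Continuing once and then stopping is worth at least $-\gamma(1-b)c/L$, which is strictly more. At $b^-$, stopping is worth $(rb^--c(1-b^-))/L$. Continuing is worth at most $-db^-+r/L$, which is strictly less by \eqref{eq:x}.

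Every best response thus continues at $t=1$ and reaches both $b^-$ and $b^+$ with positive probability. It stops at $b^-$ and continues at $b^+>b^-$, contrary to \eqref{eq:def}.
\end{proof}

For instance, \cite{hs} uses $L=7$ and $(r,c,d)=(20,2,1)$. With $f_0=(\frac23,\frac13)$, $f_1=(\frac13,\frac23)$, and $x=\frac9{10}$, every best response stops at $b=\frac9{11}$ and continues at $b=\frac{18}{19}$.

\subsection{Proof of Theorem~\ref{thm:counter}.B}
\begin{proof}
Let $x$ be the start probability of the reference strategy, or let $x=1/2$ under the tracking update. Let the defender follow \eqref{eq:def} with $\alpha_L=\min_ob^o$ and with $\alpha_l=1$ for $l<L$. All payoffs below are the attacker's.

\emph{Tracking update.} Under a pure attacker strategy, the belief always equals the state. The defender then stops exactly in state $1$, and the payoff is at most $0$. Consider instead the mixed strategy that starts with probability $x$ and always aborts. It never incurs a loss, and it gains $c/L$ at $t=2$ with probability $1-x$. So no pure strategy is a best response.

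\emph{Fixed update, $L\geq2$.} The belief never reaches $1$, so the defender stops at $t=2$ and at no other time. After this stop, state $1$ is worth
\[
w=\frac{d}{1-\gamma(1-\phi_{L-1})}>0.
\]
Starting at $t=1$ yields at most $\gamma^2w$. Starting at $t\in\{2,3,\dots,\infty\}$ yields at most $\gamma c/L+\gamma^tw$, with equality if the attacker never aborts. The unique best time is $t=2$, and the strategy that starts iff $b>0$ attains it. So every best response waits at $(L,0)$, where $p_L=0$, and starts at $(L,b^o)$, where $p_L=1$. This contradicts \eqref{eq:att0}.
\end{proof}

In the second case, $W_L(b^o)\leq\gamma w<w=W_{L-1}(b^o)$. This is the violation of \cite[Lemma~2]{hs} mentioned above.

\subsection{Proof of Theorem~\ref{thm:counter}.C}
The last two examples have $L=3$ and two observations, \emph{quiet} and \emph{alert}, with $f_0=(\eta,1-\eta)$ and $f_1=(0,1)$. This pair is \textsc{tp-2}, and a quiet observation resets the belief to $0$. The parameters depend continuously on a small $\varepsilon>0$. Under (H1), $\Delta_l(b)$ is jointly continuous in $(b,\varepsilon)$, including at $\varepsilon=0$, because value iteration converges uniformly. It therefore suffices to verify strict inequalities at $\varepsilon=0$.

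\begin{proof}
Take $\eta=\gamma=1/2$, $r=3$, $c=d=1$, and
\[
x_l=1-\varepsilon,\qquad y_l=l\varepsilon,\qquad\phi_l=1-\frac{\varepsilon}{1-l\varepsilon}.
\]
Then $\phi_1>\phi_2>\phi_3$, and $\pi_\A$ is homogeneous with $\kappa=\varepsilon$. At $\varepsilon=0$, we have $V_l(1)=3/l$ for $l\geq1$, and
\[
\Delta_l(0)=-1/l+\tfrac12\big(V_{l-1}(1)-V_l(1)\big).
\]
Thus $\Delta_3(0)=-1/12$ and $\Delta_2(0)=1/4$. Also, $\Delta_3(1)=2$.

For small $\varepsilon>0$, every best response therefore continues at $(l,b)=(3,0)$. After an alert, the belief is close to $1$ and the defender stops. With positive probability, the next observation is quiet. This leads to $(2,0)$, where the defender stops again. Hence \eqref{eq:def} forces $\alpha_2=0<\alpha_3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:counter}.D}
\begin{proof}
Take $\eta=c=d=\varepsilon$, $\gamma=0.9$, and $r=2$. For $l=1,2,3$, let
\[
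(\phi_l)=(1,2\varepsilon,\varepsilon),\ \ (x_l)=(1,0.19,0.5),\ \ (y_l)=(0,0,1).
\]
At $\varepsilon=0$, the observations carry no information, and $V_1(b)=\max(2b,1.8(1-b))$. When $l=2$, each step multiplies $q=1-b$ by $0.81$, and stopping is worth
\[
G(q)=\max(2.8-2.458q,\ 1+0.3122q).
\]
From $b=0$, stopping after $n\geq1$ steps yields $\theta G(\theta^2)$ with $\theta=0.9^n$, and never stopping yields $0$. On $[0,0.9]$ we have $\theta G(\theta^2)<1.2<G(1)$, so $\Delta_2(0)>0$. On the other hand, $G(0.5)=1.571<1.62<0.9\,G(0.405)$, so $\Delta_2(1/2)<0$.

When $l=3$, we have $V_3(0)\geq0.9V_2(1/2)>0$. Since $y_3=1$, continuing at $b=0$ is worth $0.9V_3(1/2)=0.45V_3(0)<V_3(0)$. Hence $\Delta_3(0)>0$.

For small $\varepsilon>0$, every best response therefore stops at $t=1$. At $t=2$, it has $l=2$ and belief $0$ or $1/(2-\varepsilon)$, each with positive probability. It stops at the first belief and continues at the second, contrary to \eqref{eq:def}.
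\end{proof}

\end{document}
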